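\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\BG}{\boldsymbol{G}}
\newcommand{\BS}{\boldsymbol{S}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\Rf}{\overline{\mathcal R}_N(t)}
\newcommand{\Rc}{\widehat{\mathcal R}_N(t)}

\begin{document}

\title{\bf A Short Proof of the Multi-Step Performance Estimate for Gradient Descent under the Polyak--\L{}ojasiewicz Condition}
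\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Performance estimation bounds the worst case of a first-order method by the value of a semidefinite program (SDP). For gradient descent on $L$-smooth functions satisfying the Polyak--\L{}ojasiewicz (P\L{}) inequality, Hong and Ling solved the consecutive-pair SDP for all horizons and all stepsizes in $(0,2/L)$, and compared it with the full pairwise SDP. We give a short, self-contained proof of their whole theorem. The upper bounds follow from a potential with one parameter, in which the P\L{} inequality makes it monotone. The lower bounds come from a geometric sequence on a line and a damped zigzag in the plane. A three-point identity reduces all their nonconsecutive constraints to one sign check. No dual multiplier or slack matrix has to be computed. The same identities show that the two SDP values differ in the one case where their equality was left open.
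\end{abstract}

\section{Introduction}

The performance estimation problem (PEP) of Drori and Teboulle~\cite{DT14} treats the worst case of an algorithm as an optimization problem. Its unknowns are the gradients and function values that the algorithm observes. Interpolation inequalities~\cite{THG17,THG17b} are linear in these values and in the Gram matrix of the gradients, so they lead to a semidefinite program (SDP).

Fix $0<\mu<L$. Let $f:\RR^d\to\RR$ have an $L$-Lipschitz gradient and a finite infimum $f^\star$, and suppose that it obeys the Polyak--\L{}ojasiewicz (P\L{}) inequality~\cite{P63}
\[
\tfrac12\|\nabla f(\bx)\|^2\geq\mu\bigl(f(\bx)-f^\star\bigr),\qquad \bx\in\RR^d.
\]
Run gradient descent (GD), $\bx_{k+1}=\bx_k-t\nabla f(\bx_k)$, with $0<t<2/L$. We write $\mathcal R_N(t)$ for the supremum of $(f(\bx_N)-f^\star)/(f(\bx_0)-f^\star)$ over all such $f$ and all nonoptimal $\bx_0$.

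\subsection{From explicit certificates to a potential}

If the assumptions on $f$ are imposed only at the iterates, one obtains the \emph{full pairwise SDP}, with value $\Rf$. If smoothness is moreover imposed only between neighboring iterates, one obtains the \emph{consecutive-pair SDP}, with value $\Rc$. Thus
\begin{equation}\label{eq:order}
\mathcal R_N(t)\leq\Rf\leq\Rc.
\end{equation}
Abbaszadehpeivasti, de Klerk, and Zamani~\cite{AKZ23} treated $N=1$. Hong and Ling~\cite[Theorem~3.1]{HL26} found $\Rc$ for every $N$. It is geometric in $N$ when $Lt\leq\sqrt3$, while for longer steps it becomes geometric only after a transient of length $N_0$. Their proof verifies four primal--dual pairs, suggested by numerical solutions, with the help of twelve supporting lemmas. This prompts a question:
\begin{center}
\emph{Can the multi-step values be obtained from one-step calculations alone?}
\end{center}

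\subsection{Our contributions}

They can. The theorem and its formulas belong to~\cite{HL26}; our contribution is the proof, which uses no result of that paper.

\begin{enumerate}
\item {\bf One potential for all upper bounds.}
We use a combination $W_k(\theta)$ of the objective gap and the squared gradient norm that is nondecreasing in $\theta$. For $Lt>1$, the single choice $\theta_k=\min\{(Lt-1)^{-2k},(Lt+2)/2\}$ replaces three of the four dual constructions. It also explains $N_0$, which is the last index at which the first term attains the minimum.

\item {\bf A sign test for the nonconsecutive constraints.}
By a three-point identity, the slack of a distant pair is a sum of consecutive slacks and of certain inner products. For a damped planar zigzag, these inner products are visibly nonnegative. This removes the longest part of~\cite{HL26}: the full-rank Toeplitz completion, its recurrence, its positive definiteness, and the inductions that prove it feasible.
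\end{enumerate}
As a by-product, Proposition~\ref{prop:gap} shows that $\Rf<\Rc$ once the transient is over.

\subsection{Related work}

The proof in~\cite{HL26} is the only earlier one known to us. We keep its two rank-one optimizers, for $Lt\leq1$ and for the transient, and its idea of joining a transient prefix to a geometric tail.

The one-step inequalities that we rederive are also known. The weights $Lt+1$ and $Lt-1$ on the two consecutive constraints occur in~\cite{AKZ22,AKZ23}, and our upper bound for $Lt\leq1$ rearranges the certificate of~\cite[Theorem~3]{AKZ23}. Rotaru, Glineur, and Patrinos~\cite{RGP26} study the smallest gradient norm without a P\L{} assumption. Their rates involve the powers $(Lt-1)^{-2k}$, and their Proposition~5.10 uses planar worst-case data for $Lt>1$. Our zigzag is modeled on those data and on the classical zigzag of steepest descent (see~\cite{KGT17}). Identity~\eqref{eq:three} is a form of the three-point identity for Bregman distances~\cite{CT93}. Potentials and elementary inequalities have replaced large PEP certificates before, for example in~\cite{TB19,TV23}.

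Other work improves on the relaxations themselves. Rubbens, Hendrickx, and Taylor~\cite{RHT26} strengthen the constraints. Cortild and Ketels~\cite{CK26} prove that $\mathcal R_N(t)=\max\{1-\mu t,Lt-1\}^{2N}$ for $Lt\in(0,1]\cup[2-\mu/L,2)$. Their short argument applies the P\L{} inequality away from the iterates, so it does not evaluate either SDP.

Section~\ref{s:prelim} defines the programs and develops the tools. Section~\ref{s:main} states and proves the theorem. The appendix checks the particular Toeplitz point of~\cite{HL26}, which our computation of the values does not need.

\subsection{Notation}

Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean norm. Throughout,
\[
\kappa:=\frac L\mu>1,\qquad s:=Lt-1\in(-1,1),\qquad \Theta:=\frac{s+3}{2}>1.
\]

\subsection{Disclosure of AI assistance}

This paper was written by an AI system. No step of the proofs relies on a computer calculation.

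\section{Preliminaries and PEP}\label{s:prelim}

\subsection{Smooth interpolation and the SDP relaxations}

By \emph{data} we mean real numbers $\delta_0,\dots,\delta_N$ and vectors $\bg_0,\dots,\bg_N$ in a Euclidean space of any dimension, together with points satisfying $\bx_{k+1}=\bx_k-t\bg_k$. The \emph{slack} of an ordered pair is
\[
Q_{i,j}:=\delta_i-\delta_j-\lag\bg_j,\bx_i-\bx_j\rag-\frac1{2L}\|\bg_i-\bg_j\|^2+\frac L4\Bigl\|\bx_i-\bx_j-\frac1L(\bg_i-\bg_j)\Bigr\|^2 .
\]
Data are \emph{fully feasible} if $Q_{i,j}\geq0$ for all $i,j$ and
\begin{equation}\label{eq:point}
\frac1{2L}\|\bg_k\|^2\leq\delta_k\leq\frac1{2\mu}\|\bg_k\|^2,\qquad 0\leq k\leq N.
\end{equation}
They are \emph{consecutively feasible} if~\eqref{eq:point} holds and $Q_{i,j}\geq0$ whenever $|i-j|=1$.

The two programs of~\cite{HL26} maximize $\min_k\delta_k$ over these two kinds of data, subject to $\delta_0\leq\Delta$. There they are written in terms of the Gram matrix $\BG=(\lag\bg_i,\bg_j\rag)_{i,j}$, which ranges over all positive semidefinite matrices. Their values are $\Delta\Rf$ and $\Delta\Rc$. By homogeneity, $\Rf$ and $\Rc$ are the suprema of $\min_k\delta_k/\delta_0$ over fully and consecutively feasible data with $\delta_0>0$.

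We cite one standard fact: if $\nabla f$ is $L$-Lipschitz, then the samples $\bg_k=\nabla f(\bx_k)$ and $\delta_k=f(\bx_k)-f^\star$ satisfy $Q_{i,j}\geq0$ for all $i,j$ (\cite[Theorem~4]{THG17} applied to $f+\frac L2\|\cdot\|^2$; see also~\cite{THG17b}). The two halves of~\eqref{eq:point} are the descent lemma and the P\L{} inequality. This gives~\eqref{eq:order}.

A \emph{dual certificate} for a bound $\gamma$ is an identity, valid for all data, of the form
\begin{equation}\label{eq:dual}
\gamma\delta_0-\delta_N=\sum_{i\neq j}\lambda_{i,j}Q_{i,j}+\sum_k\nu_k\Bigl(\frac{\|\bg_k\|^2}{2\mu}-\delta_k\Bigr)+\lag\BS,\BG\rag,\qquad \lambda_{i,j},\nu_k\geq0,\quad\BS\succeq0.
\end{equation}
Its coefficients form a feasible point of the Lagrange dual with objective value $\gamma\Delta$.

\subsection{Identities for the slacks}

Dividing $\bg_k$ and $\delta_k$ by $L$, and replacing $(t,\mu,L)$ by $(Lt,1/\kappa,1)$, divides every slack and~\eqref{eq:point} by $L$. In all proofs we therefore take $L=1$ and $t=1+s$. Put
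\[
a_k:=\tfrac12\|\bg_k\|^2,\qquad e_k:=\delta_k-a_k,\qquad d_k:=a_{k+1}-s^2a_k,
\]
so that~\eqref{eq:point} reads $0\leq e_k\leq(\kappa-1)a_k$. We also use the points $\by_k:=\bx_k-\bg_k$ and $\bz_k:=\bx_k+\bg_k$ and their increments
\[
\bu_k:=\by_k-\by_{k+1}=s\bg_k+\bg_{k+1},\qquad \bv_k:=\bz_k-\bz_{k+1}=(s+2)\bg_k-\bg_{k+1}.
\]

\begin{lemma}[\bf Slack identities]
All data satisfy
\begin{align}
Q_{k,k+1}&=e_k-e_{k+1}-d_k-\tfrac14\|\bu_k\|^2,\label{eq:fwd}\\
(s+2)Q_{k,k+1}+sQ_{k+1,k}&=2(e_k-e_{k+1}-\Theta d_k),\label{eq:mix}\\
Q_{i,k}&=Q_{i,j}+Q_{j,k}+\tfrac12\lag\by_i-\by_j,\bz_j-\bz_k\rag,\label{eq:three}\\
Q_{k,k+1}+Q_{k+1,k}&=\tfrac12\lag\bu_k,\bv_k\rag.\label{eq:sum}
\end{align}
\end{lemma}

\begin{proof}
Substitute $\bx_k=\by_k+\bg_k$ in the slack and use $\lag\bg_j,\bg_i-\bg_j\rag+\frac12\|\bg_i-\bg_j\|^2=a_i-a_j$:
\begin{equation}\label{eq:Q}
Q_{i,j}=e_i-e_j-\lag\bg_j,\by_i-\by_j\rag+\tfrac14\|\by_i-\by_j\|^2 .
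\end{equation}
The numbers $\lag\bg_{k+1},\bu_k\rag$ and $s\lag\bg_k,\bu_k\rag$ have sum $\|\bu_k\|^2$ and difference $2d_k$, so they equal $\frac12\|\bu_k\|^2+d_k$ and $\frac12\|\bu_k\|^2-d_k$. Hence~\eqref{eq:Q} gives~\eqref{eq:fwd} and
\[
sQ_{k+1,k}=-s(e_k-e_{k+1})-d_k+\tfrac{s+2}4\|\bu_k\|^2,
\]
which combine to~\eqref{eq:mix}. Again by~\eqref{eq:Q},
\[
Q_{i,k}-Q_{i,j}-Q_{j,k}=\bigl\lag\by_i-\by_j,\ \bg_j-\bg_k+\tfrac12(\by_j-\by_k)\bigr\rag .
\]
This is~\eqref{eq:three}, because $\bz_k=\by_k+2\bg_k$. Applied to the triple $(k,k+1,k)$, it yields~\eqref{eq:sum}.
\end{proof}

\begin{lemma}[\bf Sign test]\label{lem:sign}
If $Q_{k,k+1}=0$ and $\lag\bu_k,\bv_l\rag\geq0$ for all $0\leq k,l<N$, then $Q_{i,j}\geq0$ for all $i,j$.
\end{lemma}

\begin{proof}
By~\eqref{eq:sum}, $Q_{k+1,k}\geq0$. When $j$ lies between $i$ and $k$, in either order, the inner product in~\eqref{eq:three} is a sum of terms $\lag\bu_m,\bv_l\rag$. Hence $Q_{i,k}\geq Q_{i,j}+Q_{j,k}$, and induction on $|i-k|$ finishes the proof.
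\end{proof}

\subsection{The potential}

For $\theta\geq0$ define
\begin{equation}\label{eq:W}
W_k(\theta):=\frac{e_k+\theta a_k}{\kappa-1+\theta}=a_k-\frac{\kappa a_k-\delta_k}{\kappa-1+\theta}.
\end{equation}
We need two properties. First, $W_k(1)=\delta_k/\kappa$. Second, $W_k(\theta)$ is \emph{nondecreasing in $\theta$} for feasible data, since the P\L{} constraint says that $\kappa a_k-\delta_k\geq0$.

\section{Main theorem}\label{s:main}

With $r:=\sqrt{2(\kappa+1)s^2+2(\kappa-1)(2\kappa+1)}$, set
\[
p:=\begin{cases}
\dfrac{s^2+2(\kappa-1)}{2\kappa+1}\cdot\dfrac{r+|s|}{r-|s|},&0<Lt\leq1,\\[3mm]
1+\dfrac{(s^2-1)(s+3)}{s+2\kappa+1},&1<Lt<2,
\end{cases}
\qquad q:=\sqrt p .
\]
For $Lt>1$, set also
\[
c^{(n)}:=\frac{\kappa s^{2n}}{1+(\kappa-1)s^{2n}}=\frac{\kappa}{\kappa-1+s^{-2n}},\qquad
N_0:=\left\lfloor\frac{\log\bigl(2/(s+3)\bigr)}{2\log s}\right\rfloor .
\]

\begin{theorem}[\bf Hong and Ling~\cite{HL26}]\label{thm:main}
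Let $N\geq1$ and $0<Lt<2$.
\begin{enumerate}
\item {\bf Regimes I and II.} If $Lt\leq\sqrt3$, then $\Rf=\Rc=p^N$.
\item {\bf Regime III.} Let $Lt>\sqrt3$.
\begin{enumerate}
\item[\rm(a)] If $N\leq N_0$, then $\Rf=\Rc=c^{(N)}$.
\item[\rm(b)] If $N>N_0$, then $p^N\leq\Rf\leq\Rc=c^{(N_0)}p^{N-N_0}$. Consequently, both $\Rf^{1/N}$ and $\Rc^{1/N}$ tend to $p$ as $N\to\infty$.
\end{enumerate}
\end{enumerate}
In cases {\rm1} and {\rm2(a)}, the two programs share an optimal point. In every case, $\Rc$ has a dual certificate whose nonconsecutive multipliers vanish, and GD on any $L$-smooth $\mu$-P\L{} function satisfies
\[
f(\bx_N)-f^\star\leq\Rc\,\bigl(f(\bx_0)-f^\star\bigr).
\]
\end{theorem}

\paragraph{Summary of the proof for each regime}
The values and the shared optimal points come from Theorems~\ref{thm:I}, \ref{thm:II}, and~\ref{thm:III}. Each upper bound is an estimate $\delta_N\leq\gamma\delta_0$ for consecutively feasible data. Each lower bound is a feasible sequence with decreasing $\delta_k$, whose normalized objective is therefore $\delta_N/\delta_0$. The limit in 2(b) follows by taking $N$th roots, and the bound for functions follows from~\eqref{eq:order}.

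The dual certificates need no separate construction. In every inequality of the upper-bound proofs, the difference of the two sides is a combination, with nonnegative constant coefficients, of consecutive slacks, terms $\kappa a_k-\delta_k$, and squared norms of linear combinations of gradients. Chaining the inequalities thus produces~\eqref{eq:dual} with $\lambda_{i,j}=0$ for $|i-j|>1$.

\paragraph{Comparison with the original statement}
As a witness for $p^N\leq\Rf$ when $Lt>1$, the statement in~\cite{HL26} names a specific diagonally scaled Toeplitz matrix. Our witness has the same form but rank two. Appendix~\ref{app} verifies theirs as well, so the statement is also covered in its literal reading. For $N=1$, the values $p$ and $c^{(1)}$ are those of~\cite[Theorem~3]{AKZ23} with minimum curvature $-L$.

\subsection{The exact value for the regime $0<Lt\leq1$}

\begin{theorem}[\bf Regime I]\label{thm:I}
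If $0<Lt\leq1$, then $\Rf=\Rc=p^N$, and fully feasible data attain this value.
\end{theorem}

\noindent\textbf{Proof insights.}
Completing a square bounds $W_{k+1}$, at a parameter above $1$, by $p$ times $W_k$, at a parameter below $1$. Nothing is lost when $\bg_{k+1}=q\bg_k$ and the P\L{} constraints are tight.

\begin{proof}
Here $s\leq0$. Since $r^2-s^2=(2\kappa+1)(s^2+2\kappa-2)$, we have $q=(r-s)/(2\kappa+1)$. This is the larger root of
\[
(2\kappa+1)x^2+2sx-(s^2+2\kappa-2)=(x+s)(3x-s)-2(\kappa-1)(1-x^2).
\]
The right side is negative at $x=-s$ and positive at $x=1$. Therefore
\begin{equation}\label{eq:root}
|s|<q<1,\qquad(\kappa-1)(1-p)=\tfrac12(q+s)(3q-s).
\end{equation}

\noindent\textbf{Upper bound.}
Insert the identity
\[
\|\bu_k\|^2=2(q+s)\Bigl(sa_k+\frac{a_{k+1}}q\Bigr)+\frac{|s|}q\|\bg_{k+1}-q\bg_k\|^2
\]
in~\eqref{eq:fwd} and drop the last square. Then $Q_{k,k+1}\geq0$ gives
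\[
e_{k+1}+\beta a_{k+1}\leq e_k+\alpha a_k,\qquad \alpha:=\frac{s(s-q)}2\in[0,1),\quad\beta:=\frac{3q+s}{2q}>1 .
\]
As $p\beta-\alpha=\frac12(q+s)(3q-s)$, equation~\eqref{eq:root} says that $\kappa-1+\alpha=p(\kappa-1+\beta)$. Hence
\[
W_{k+1}(1)\leq W_{k+1}(\beta)\leq pW_k(\alpha)\leq pW_k(1),
\]
and so $\delta_N\leq p^N\delta_0$.

\medskip\noindent\textbf{Lower bound.}
In dimension one, take $\bg_k=\sqrt2\,q^k$ and $\delta_k=\kappa p^k$. Then $a_k=p^k$ and~\eqref{eq:point} holds. By~\eqref{eq:fwd} and~\eqref{eq:root},
\[
Q_{k,k+1}=p^k\Bigl[(\kappa-1)(1-p)-(q^2-s^2)-\tfrac12(q+s)^2\Bigr]=0 .
\]
The scalars $\bu_k=(q+s)\bg_k$ and $\bv_k=(s+2-q)\bg_k$ are positive. By Lemma~\ref{lem:sign}, the data are fully feasible, and their objective is $p^N$.
\end{proof}

\subsection{The exact value for the regime $1<Lt\leq\sqrt3$}

From now on $0<s<1$. Define
\[
\rho(\theta):=\frac{\kappa-1+s^2\theta}{\kappa-1+\theta},\qquad\theta_k:=\min\{s^{-2k},\Theta\}.
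\]
The formula for $p$ states that $p=\rho(\Theta)$, a weighted mean of $1$ and $s^2$. Therefore
\begin{equation}\label{eq:mean}
s<q<1,\qquad(\kappa-1)(1-p)=\Theta(p-s^2).
\end{equation}

\begin{theorem}[\bf Regime II]\label{thm:II}
For every $1<Lt<2$, there are fully feasible data with objective $p^N$, and
\begin{equation}\label{eq:product}
p^N\leq\Rf\leq\Rc\leq\prod_{k=1}^N\rho(\theta_k).
\end{equation}
If $Lt\leq\sqrt3$, all four quantities are equal.
\end{theorem}

\noindent\textbf{Proof insights.}
One step of GD lets the parameter of the potential grow by the factor $s^{-2}$, as long as it does not exceed $\Theta$. The sequence $\theta_k$ grows as fast as this allows. For the lower bound, we take gradients that shrink by $q$ and alternate between two directions, and we choose the angle so that $\bu_k\perp\bv_k$.

\begin{proof}
\textbf{Upper bound.}
For consecutively feasible data, \eqref{eq:fwd} and~\eqref{eq:mix} give
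\begin{equation}\label{eq:step}
e_k-e_{k+1}\geq\theta d_k
\end{equation}
at $\theta=1$ and at $\theta=\Theta$, hence for all $\theta\in[1,\Theta]$. This inequality reads $e_{k+1}+\theta a_{k+1}\leq e_k+s^2\theta a_k$, that is, $W_{k+1}(\theta)\leq\rho(\theta)W_k(s^2\theta)$. Since $s^2\theta_{k+1}\leq\theta_k$, monotonicity yields
\[
W_{k+1}(\theta_{k+1})\leq\rho(\theta_{k+1})\,W_k(\theta_k).
\]
Chain these inequalities and use $W_0(\theta_0)=\delta_0/\kappa$ and $W_N(\theta_N)\geq\delta_N/\kappa$. The result is $\delta_N\leq\delta_0\prod_{k=1}^N\rho(\theta_k)$.

\medskip\noindent\textbf{Lower bound.}
Since $s<q<1$, we can choose an angle $\varphi$ such that
\[
(q+s)(s+2-q)\cos^2\varphi=(q-s)(s+2+q)\sin^2\varphi=:A>0 .
\]
Consider the zigzag
\begin{equation}\label{eq:zigzag}
\bg_k=\sqrt2\,q^k\bigl(\cos\varphi,\ (-1)^k\sin\varphi\bigr),\qquad\delta_k=\kappa p^k,\qquad k\geq0 .
\end{equation}
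Again $a_k=p^k$ and~\eqref{eq:point} holds. Each step multiplies the two coordinates of $\bg_k$ by $q$ and $-q$. So $\bu_k$ arises from $\bg_k$ by multiplying them by $s\pm q$, and $\bv_k$ by multiplying them by $s+2\mp q$. Hence
\[
\lag\bu_k,\bv_l\rag=2Aq^{k+l}\bigl(1-(-1)^{k+l}\bigr)\geq0 .
\]
For $l=k$, this shows that the right side of~\eqref{eq:sum} vanishes. The right side of~\eqref{eq:mix} is $2p^k[(\kappa-1)(1-p)-\Theta(p-s^2)]$, which vanishes by~\eqref{eq:mean}. These two linear equations force $Q_{k,k+1}=Q_{k+1,k}=0$. By Lemma~\ref{lem:sign}, the zigzag is fully feasible, and its objective is $p^N$.

\medskip\noindent\textbf{The threshold $\sqrt3$.}
We have
\begin{equation}\label{eq:sqrt3}
2(s^2\Theta-1)=s^3+3s^2-2=t(t^2-3).
\end{equation}
If $t\leq\sqrt3$, then $\Theta\leq s^{-2}$. So $\theta_k=\Theta$ for all $k\geq1$, and the product in~\eqref{eq:product} is $p^N$.
\end{proof}

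\subsection{The exact value for the regime $\sqrt3<Lt<2$}

By the definition of $N_0$, we have $s^{-2k}\leq\Theta$ exactly when $k\leq N_0$. In this regime~\eqref{eq:sqrt3} gives $s^{-2}<\Theta$, so $N_0\geq1$.

\begin{theorem}[\bf Regime III]\label{thm:III}
Let $\sqrt3<Lt<2$ and $n:=\min\{N,N_0\}$. Then $\Rc=c^{(n)}p^{N-n}$. If $N\leq N_0$, fully feasible data attain this value.
\end{theorem}

\noindent\textbf{Proof insights.}
The product in~\eqref{eq:product} telescopes. To attain it, we continue the zigzag backward in time by GD on a parabola of curvature $L$, and then cut out a window of $N$ steps.

\begin{proof}
\textbf{Upper bound.}
For $1\leq k\leq N_0$ we have $\rho(\theta_k)=\rho(s^{-2k})=c^{(k)}/c^{(k-1)}$, and for $k>N_0$ we have $\rho(\theta_k)=p$. Since $c^{(0)}=1$, the product in~\eqref{eq:product} equals $c^{(n)}p^{N-n}$.

\medskip\noindent\textbf{Lower bound.}
Extend~\eqref{eq:zigzag} by
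\[
\bg_k=(-s)^k\bg_0,\qquad\delta_k=\kappa-1+s^{2k},\qquad k\leq0 .
\]
The two definitions agree at $k=0$, and $\delta_k$ is decreasing on $\mathbb Z$. For $k\leq0$ we have $a_k=s^{2k}\geq1$ and $e_k=\kappa-1$, so~\eqref{eq:point} holds. For $k<0$ we have $\bu_k=\boldsymbol 0$. Thus both $\by_k$ and $e_k$ are constant on $k\leq0$, and~\eqref{eq:Q} gives $Q_{i,j}=0$ for all $i,j\leq0$.

Every consecutive pair lies within $k\leq0$ or within $k\geq0$. Hence the window $-n\leq k\leq N-n$ is consecutively feasible, and it is fully feasible when $n=N$. Its objective is $\delta_{N-n}/\delta_{-n}=c^{(n)}p^{N-n}$.
\end{proof}

The remaining inequality $p^N\leq\Rf$ of case 2(b) is part of~\eqref{eq:product}. This completes the proof of Theorem~\ref{thm:main}.

\medskip\noindent\textbf{A by-product.}
Hong and Ling leave undecided whether the two values agree in case 2(b). Examining equality in the upper bound shows that they never do.

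\begin{proposition}\label{prop:gap}
If $\sqrt3<Lt<2$ and $N>N_0$, then $\Rf<\Rc$.
\end{proposition}

\begin{proof}
Feasible data with $\delta_0=1$ satisfy $a_k\leq\delta_k\leq1$ by the upper bound. By compactness, $\Rf$ is attained. Suppose that it equals $\Rc$. At an optimal point, \eqref{eq:step} is then an equality at $\theta=\theta_{k+1}$ for every $k<N$. This instance of~\eqref{eq:step} is a convex combination of its two endpoint cases. The case $\theta=\Theta$ has positive weight because $\theta_{k+1}>1$. So~\eqref{eq:mix} gives $Q_{k,k+1}=Q_{k+1,k}=0$, and~\eqref{eq:sum} gives $\bu_k\perp\bv_k$. For $k=0$ the case $\theta=1$ also has positive weight, because $\theta_1<\Theta$. So~\eqref{eq:fwd} gives $\bu_0=\boldsymbol0$.

Suppose that $\bu_{k-1}=\boldsymbol0$ for some $1\leq k<N$. Since $\bu_j+\bv_j=2t\bg_j$ for all $j$ and $\bg_k=-s\bg_{k-1}$, we get $\bv_{k-1}=-(\bu_k+\bv_k)/s$. By~\eqref{eq:three},
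\[
0\leq Q_{k+1,k-1}=\tfrac12\lag\bu_k,\bv_{k-1}\rag=-\frac{\|\bu_k\|^2}{2s}.
\]
Hence all $\bu_k$ vanish. Then $d_k=0$, and $e_k$ is constant by~\eqref{eq:fwd}. It follows that
\[
\delta_0=\delta_N+(s^{-2N}-1)a_N\geq\delta_N/c^{(N)},
\]
where we used $a_N\geq\delta_N/\kappa$. But $\rho$ is strictly decreasing and $s^{-2N}>\Theta$, so
$c^{(N)}=\prod_{k=1}^N\rho(s^{-2k})<\prod_{k=1}^N\rho(\theta_k)=\Rc$. This is a contradiction.
\end{proof}

\section{Concluding remarks}

For $1<Lt<2$, Regime~II and both phases of Regime~III are instances of one formula,
\[
\Rc=\prod_{k=1}^N\rho\bigl(\min\{s^{-2k},\Theta\}\bigr).
\]
The threshold $\sqrt3$ is the normalized stepsize at which $s^{-2}=\Theta$. Beyond it, the one-step factor $\rho(s^{-2})$ exceeds the asymptotic factor $\rho(\Theta)$ simply because $\rho$ is decreasing.

We have not determined $\Rf$ for $N>N_0$. The proof of Proposition~\ref{prop:gap} shows that the constraints $Q_{k+1,k-1}\geq0$ already lower the value. It is natural to ask whether pairs at distance at most two determine it, as they do in the setting of~\cite{RGP26}.

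\appendix
\section{The Toeplitz point of Hong and Ling}\label{app}

Nothing in Section~\ref{s:main} depends on this appendix. Let $0<s<1$. In our normalization, and up to a positive factor, the point of~\cite{HL26} is $\delta_k=\kappa p^k$ and $G_{i,j}=G_{j,i}=2p^i\psi_{j-i}$ for $i\leq j$, where
\[
\psi_0=1,\qquad\psi_1=\frac{p-s(s+2)}2,\qquad(s+2)(\psi_{n+1}+s\psi_n)=p(\psi_n+s\psi_{n-1})\quad(n\geq1).
\]
In their notation, $\psi_n=p^{n/2}\phi_n$.

\begin{lemma}
This point, whose objective is $p^N$, is fully feasible.
\end{lemma}

\begin{proof}
\textbf{Gram matrix.}
This step follows the decomposition in~\cite{HL26}. The characteristic roots of the recurrence are $\xi_1=-s$ and $\xi_2=p/(s+2)$. Since $s^2<p<(s+2)^2$, we have $\xi_1<\psi_1<\xi_2$ and $|\xi_m|<q$. Hence $\psi_n=C_1\xi_1^n+C_2\xi_2^n$ with $C_1,C_2>0$. For $|\xi|<q$, the matrix $(p^{\min\{i,j\}}\xi^{|i-j|})_{i,j}$ is the Gram matrix of the vectors
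\[
\bh_0=\boldsymbol\epsilon_0,\qquad\bh_{k+1}=\xi\bh_k+q^k\sqrt{p-\xi^2}\,\boldsymbol\epsilon_{k+1},
\]
where the $\boldsymbol\epsilon_k$ are orthonormal. So $\BG\succeq0$, and $\BG$ is the Gram matrix of some vectors $\bg_k$.

\medskip\noindent\textbf{Consecutive pairs.}
The numbers $a_k$ and $\delta_k$ are those of the zigzag, and $\lag\bu_k,\bv_k\rag=2p^k(s(s+2)+2\psi_1-p)=0$. As in Theorem~\ref{thm:II}, condition~\eqref{eq:point} holds and $Q_{k,k+1}=Q_{k+1,k}=0$.

\medskip\noindent\textbf{Other pairs.}
For $n\geq1$, the recurrence says precisely that $\lag\bu_{k+n},\bv_k\rag=0$. Expanding also gives
\[
\lag\bu_k,\bv_{k+n}\rag=2p^k\sum_{m=1}^2C_m(p+s\xi_m)(s+2-\xi_m)\,\xi_m^{n-1}.
\]
The coefficients of $\xi_m^{n-1}$ are positive, and so are all partial sums of $\sum_{n\geq1}\xi_m^{n-1}$. For $j\geq k+2$ it follows that $\lag\by_{k+1}-\by_j,\bv_k\rag=0$ and $\lag\bu_k,\bz_{k+1}-\bz_j\rag\geq0$. By~\eqref{eq:three}, $Q_{j,k}=Q_{j,k+1}$ and $Q_{k,j}\geq Q_{k+1,j}$. Induction on $j-k$ shows that all slacks are nonnegative.
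\end{proof}

\end{document}
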